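# WHICH WEIGHTS ENTER THE HANDICAP? A DICHOTOMY FOR $P_*(\kappa)$-WEIGHTED LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the analysis of full-Newton steps for the $P_*(\kappa)$-weighted linear complementarity problem by Chi, Yang and Chen, the constant $1+4\kappa$ is multiplied by the ratio $\rho$ of the largest weight to the smallest. For every strictly feasible problem with positive weights, we determine which weights cause this loss. They form disjoint blocks, computable in polynomial time. If there is such a block, the radius of the neighborhood in which full-Newton steps are guaranteed feasible has exact order $\rho^{-1/2}$, with constants depending on the problem. If there is none, the radius is at least $1/(8\sqrt n)$ for all weights and handicaps. The second case occurs exactly when merging proportional variables and pivoting make the data nonnegative. For these problems we give an interior-point algorithm that reaches relative accuracy $\varepsilon$ in $O(\|\log(x^0s^0/\omega)\|_1+\log\log(1/\varepsilon))$ iterations, independently of the handicap. A variant needs polynomially many iterations for every nonnegative matrix, sufficient or not, when the constant vector is positive.

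2020 *Mathematics Subject Classification.* Primary: 90C33; Secondary: 90C51, 90C31.

*Key words and phrases.* Weighted linear complementarity problem, handicap, full-Newton step, sensitivity, iteration complexity.

## 1. Introduction.

The weighted linear complementarity problem (WLCP) asks for $x,s\ge0$ with $s=Mx+q$ whose componentwise product is a prescribed vector $\omega$. The correspondence between feasible points and their products was studied for $P_*(\kappa)$-matrices by Kojima et al. [11]. Potra [13, 14] proposed the WLCP as a model for equilibria and gave interior-point algorithms (IPAs) for monotone and sufficient problems. Asadi et al. [2] gave a full-Newton step IPA for the monotone case.

Chi, Yang and Chen [4] measure each product $x_is_i$ relative to its own target. Their estimates look like those for the ordinary linear complementarity problem (LCP), with $\kappa$ replaced by a number $\kappa'$. For a starting point with $x^0s^0\ge\omega$, it is given by
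$$1+4\kappa'=(1+4\kappa)\rho,\qquad \rho=\frac{\max x^0s^0}{\min\omega}.\tag{1}$$
One small weight therefore makes even a monotone problem look as if it had a large handicap. We ask the following question. *For a given pair $(M,q)$, which weights really belong in the denominator of (1), and when can $\rho$ be removed altogether?*

Worst-case bounds involving a weight ratio go back at least to the target-following methods of Jansen et al. [10]. Two recent papers improve the dependence on the handicap for LCP. E.-Nagy and Végh [8] replace it by the optimized handicap, its infimum over positive row scalings. Ma, Végh and Vladu [12] reduce the dependence from linear to square root, using a local norm in which Newton's method converges independently of $\kappa$. These are upper bounds in terms of $M$. We know of no earlier result that decides, for an individual problem, whether the loss in (1) occurs. The answer depends on $q$ as well, through the facets of the feasible region.

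TABLE 1. Complexity bounds (data-dependent terms inside $\log(1/\varepsilon)$ are omitted, and $L$ is the input length)

| Source | Problem | Bound |
|---|---|---|
| [2] | monotone WLCP | $O\big((1+\Vert\omega-x^0s^0\Vert/\min x^0s^0)\log\frac1\varepsilon\big)$ |
| stated in [4] | $P_*(\kappa)$-WLCP, $x^0s^0\ge\omega$ | $O\big((1+\kappa)\rho\sqrt n\log\frac1\varepsilon\big)$ |
| [8] | $P_*(\kappa)$-LCP | time polynomial in $L$, linear in the optimized handicap |
| [12] | $P_*(\kappa)$-LCP | $O\big(\min\{\sqrt n(1+\kappa),n^{9/8}\sqrt{1+\kappa}\}\log\frac1\varepsilon\big)$ |
| Theorem 3.8 | $P_*(\kappa)$-WLCP without critical blocks, $x^0s^0\ge\omega$ | $O\big(n\log\rho+\log\log\frac1\varepsilon\big)$ |
| Theorem 3.9 | WLCP with any $M\ge0$, $q>0$ | $O\big(nL+\log\log\frac1\varepsilon\big)$ |

Our results, all for strictly feasible problems and positive weights, are the following.

1. Every $P_*(\kappa)$-WLCP has a family of disjoint *critical blocks* of indices. In the estimates for the full-Newton step, the minimum in (1) need only run over the aggregated weights of these blocks, at the price of a factor $O(n)$. No critical block can be left out (Theorem 3.3 and Corollary 3.4).
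2. If there is a critical block, the factor $\rho$ in (1) is of the right order for that very problem. If there is none, neither $\rho$ nor $\kappa$ is needed. No intermediate growth occurs (Theorem 3.5).
3. The problems without critical blocks are exactly those that reduce to nonnegative data by merging proportional variables and exchanging $x_i$ with $s_i$ (Lemma 2.5).
4. For these problems we give an IPA whose iteration bound contains no handicap (Theorem 3.8). The optimized handicap is unbounded on this class already for $n=3$, so the bound does not follow from [8, 12].
5. A variant of the IPA needs polynomially many iterations for arbitrary $M\ge0$ and $q>0$, without sufficiency or symmetry (Theorem 3.9).

The lower bounds concern full-Newton steps in the proximity measure of [4], and methods with a constant update parameter. They are not lower bounds for all IPAs.

Section 2 defines the critical blocks and the algorithm, and Section 3 contains the analysis. Section 4 treats examples, including the test problems of [4], and Section 5 concludes.

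Products, quotients, powers, $\exp$ and $\log$ of vectors are componentwise. So are inequalities and absolute values of vectors and matrices. We write $e$ for the all-ones vector, $e_j$ for a unit vector, $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$ and $[t]_\pm=\max\{\pm t,0\}$. A norm without subscript is Euclidean.

## 2. Critical blocks and an IPA for $P_*(\kappa)$-WLCP.

### 2.1. The central path.

It is convenient to treat $x$ and $s$ symmetrically. A *problem* of size $n$ is an $n$-dimensional affine subspace $\mathcal A$ of $\mathbb R^n\times\mathbb R^n$ that contains a positive point and whose direction space $\mathcal L$ satisfies
$$\sum_i[\Delta x_i\Delta s_i]_-\le(1+4\kappa)\sum_i[\Delta x_i\Delta s_i]_+\qquad\text{for all }(\Delta x,\Delta s)\in\mathcal L.\tag{2}$$
For $\mathcal A=\{(x,s):s=Mx+q\}$, condition (2) says that $M$ is a $P_*(\kappa)$-matrix. Let $\mathcal F$ and $\mathcal F^0$ be the sets of nonnegative and of positive points $z=(x,s)$ of $\mathcal A$. An *exchange* swaps $x_i$ and $s_i$ for some $i$. It preserves (2) and the product $xs$.

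Given $\omega>0$, the WLCP asks for $z\in\mathcal F$ with $xs=\omega$. For a starting point $z^0\in\mathcal F^0$, the central path consists of the solutions for the weights
$$\omega(t)=(1-t)\omega+tx^0s^0,\qquad0\le t\le1.\tag{3}$$
The following lemma is due to Kojima et al. [11]. We include its short proof.

**Lemma 2.1.** *The map $z\mapsto xs$ is a diffeomorphism from $\mathcal F^0$ onto $\mathbb R^n_{++}$. Every subset of $\mathcal F$ on which $x^{\mathrm T}s$ is bounded is itself bounded.*

*Proof.* Fix $z\in\mathcal F^0$. If a vector of $\mathcal L$ has $s\Delta x+x\Delta s=0$, its products are $-(s_i/x_i)\Delta x_i^2$, so it vanishes by (2). Hence the map is a local diffeomorphism.

For $z\in\mathcal F$, apply (2) to $z-z^0$ and use $[\Delta x_i\Delta s_i]_+\le x_is_i+x_i^0s_i^0$. This gives
$$(x^0)^{\mathrm T}s+(s^0)^{\mathrm T}x\le(1+4\kappa)\big(x^{\mathrm T}s+(x^0)^{\mathrm T}s^0\big).$$
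The boundedness claim follows, and the map is proper. It is thus a covering of a simply connected set by a connected one, and hence bijective. □

### 2.2. The search directions, proximity and sensitivity.

Let $z\in\mathcal F^0$. By the preceding proof, for each $p\in\mathbb R^n$ there is exactly one $(\Delta x,\Delta s)\in\mathcal L$ with
$$a+b=p,\qquad\text{where } a=\Delta x/x,\quad b=\Delta s/s.\tag{4}$$
We call $(a,b)$ the *response* to $p$. The *sensitivity* at $z$ is
$$\sigma(z)=\max\{\|(a,b)\|_\infty:\|p\|_1\le1\}.$$
The maximum is attained at some $p=e_j$. Thus $\sigma(z)$ is the largest modulus of the derivatives $\partial\log x_i/\partial\log\omega_j$ and $\partial\log s_i/\partial\log\omega_j$ of the solution at $\omega=xs$.

The full-Newton step of [4] toward a target $w>0$ is $z+(\Delta x,\Delta s)$ with $p=w/(xs)-e$. It is strictly feasible exactly when $a,b>-e$. As in [4], put
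$$v=\sqrt{xs/w},\qquad d_x=va,\qquad d_s=vb,\qquad\delta=\tfrac12\|v^{-1}-v\|=\tfrac12\|d_x+d_s\|.$$
Let $W(\rho)=\{w>0:\max w\le\rho\min w\}$. For a fixed problem, with $z$ ranging over $\mathcal F^0$, define
$$\begin{aligned}
\Sigma(\rho)&=\sup\{\sigma(z):xs\in W(\rho)\},\\
\Gamma(\rho)&=\sup\{\|d_xd_s\|_\infty/\delta^2:w\in W(\rho),\ 0<\delta\le3/4\},\\
R(\rho)&=\inf\{\delta:w\in W(\rho),\text{ the full-Newton step is not strictly feasible}\}.
\end{aligned}$$
Here $\inf\emptyset=\infty$. The quantities $\Gamma$ and $R$ are the best possible replacements for $1+4\kappa'$ and $1/\sqrt{1+4\kappa'}$ in Lemmas 3.1 and 3.2 of [4]. Part (ii) below restates those two estimates.

**Lemma 2.2.** (i) *The response to $e_j$ satisfies $a_j,b_j\in[0,1]$, $b_i=-a_i$ for $i\ne j$, and*
$$\sum_{i\ne j}x_is_ia_i^2\le\tfrac14(1+4\kappa)x_js_j.$$
*In particular, $\Sigma(\rho)\le\max\{1,\frac12\sqrt{(1+4\kappa)\rho}\}$.*

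(ii) *We have $\Gamma(\rho)\le(1+4\kappa)\rho$ and $R(\rho)\ge1/\sqrt{(1+4\kappa)\rho}$.*

*Proof.* (i) For $i\ne j$ we have $\Delta x_i\Delta s_i=-x_is_ia_i^2$. Hence (2) forces $a_jb_j\ge0$. Since $a_j+b_j=1$, both numbers lie in $[0,1]$ and $a_jb_j\le1/4$. Now (2) gives the inequality.

(ii) The positive components of $d_xd_s$ have sum at most $\delta^2$. Since $\Delta x\Delta s=wd_xd_s$, condition (2) bounds the total modulus of the negative ones by $(1+4\kappa)\rho\delta^2$. If this is less than $1$, then
$$(x+\alpha\Delta x)(s+\alpha\Delta s)=w\big[(1-\alpha)v^2+\alpha(e+\alpha d_xd_s)\big]>0\qquad(0\le\alpha\le1),$$
so no coordinate changes sign along the step. □

The target update printed in Algorithm 1 of [4] multiplies the target by a scalar, and so in general leaves the path (3). Nothing below relies on that algorithm or on its iteration bound.

### 2.3. The core and the critical blocks.

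Indices $i\ne j$ are *twins* if one of $x_i,s_i$ is a constant multiple of one of $x_j,s_j$ on $\mathcal A$. After exchanges and renumbering, this means $s_1=\alpha s_2$ with $\alpha>0$. The next lemma merges twins. The operation is the analogue of series and parallel reduction of networks [7]. In the opposite direction, duplicating a row and a column is a known way to generate sufficient matrices [9].

**Lemma 2.3.** *Let $s_1=\alpha s_2$ on $\mathcal A$. There is $\beta>0$ such that the map*
$$\pi(x,s)=\big((\beta x_1+x_2,x_3,\dots,x_n),(s_2,s_3,\dots,s_n)\big)$$
*takes $\mathcal A$ onto a problem of size $n-1$ satisfying (2) with the same $\kappa$. Moreover, $\mathcal A=\{z:s_1=\alpha s_2,\ \pi z\in\pi\mathcal A\}$.*

*Proof.* Consider the subspace of $\mathcal L$ given by $\Delta s_2=0$ and $\Delta x_k+\Delta s_k=0$ for $k\ge3$. Its vectors have products $0,0,-\Delta x_3^2,\dots,-\Delta x_n^2$. By (2), they have the form $h=(h_1e_1+h_2e_2,0)$.

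If $\Delta s_2$ vanishes on all of $\mathcal L$, this subspace has dimension two and contains $(e_1-e_2,0)$.

Otherwise, take $h\ne0$ in the subspace and $g\in\mathcal L$ with $\Delta s_2=1$. The first two products of $g+th$ are affine in $t$ with slopes $\alpha h_1$ and $h_2$, and the others are constant. Letting $t\to\pm\infty$ in (2) gives $h_1h_2<0$.

In both cases $h^0=(e_1-\beta e_2,0)\in\mathcal L$ for some $\beta>0$. On the hyperplane $s_1=\alpha s_2$, the kernel of $\pi$ is spanned by $h^0$. This gives the dimension of $\pi\mathcal A$ and the description of $\mathcal A$. Each vector of $\pi\mathcal L$ has a preimage in $\mathcal L$ with $\Delta x_1=0$, which has the same nonzero products. So (2) is inherited. Finally, $\pi$ maps positive points to positive points. □

Merging changes the sensitivity only slightly.

**Lemma 2.4.** *In Lemma 2.3, $\frac12\sigma(\pi z)\le\sigma(z)\le\max\{1,\sigma(\pi z)\}$ for all $z\in\mathcal F^0$.*

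*Proof.* Put $\lambda=\beta x_1/(\beta x_1+x_2)$, and let $(a,b)$ be the response to $p$ at $z$. Under $\pi$, the relative changes of the merged pair are $\lambda a_1+(1-\lambda)a_2$ and $b_1=b_2$. The others are unchanged. Together they form the response at $\pi z$ to
$$p'=(\lambda p_1+(1-\lambda)p_2,p_3,\dots,p_n).$$
Every $p'$ arises from a $p$ with $p_1=p_2$ and $\|p\|_1\le2\|p'\|_1$, which gives the first inequality. For $p=e_j$ we have $\|p'\|_1\le1$, so $\|b\|_\infty\le\sigma(\pi z)$. Lemma 2.2(i) then gives the second. □

Merging until no twins remain produces a *core*, of some size $m$. Write $\bar z$ for the image of $z$ in the core. One merger replaces the products $w_1,w_2$ by $(\beta/\alpha)w_1+w_2$. Hence there are a partition of the indices into blocks $G_1,\dots,G_m$ and constants $c_i>0$ such that $xs=w$ implies $\bar x\bar s=\bar w$, where
$$\bar w_l=\sum_{i\in G_l}c_iw_i.$$
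Lemma 2.4 gives
$$2^{-n}\sigma(\bar z)\le\sigma(z)\le\max\{1,\sigma(\bar z)\}.\tag{5}$$

Conversely, for every positive point $\bar z$ of the core and every $w>0$, there is $z\in\mathcal F^0$ with image $\bar z$ and
$$x_is_i/w_i=\bar x_l\bar s_l/\bar w_l\qquad(i\in G_l).\tag{6}$$
Indeed, for one merger $s$ is determined by $s_1=\alpha s_2$, and (6) defines $x_1,x_2$ with the required value of $\beta x_1+x_2$. The general case follows by induction.

In a problem without twins, we call an index $l$ *critical* if $x_l=0$ and $s_l=0$ define two different facets of $\mathcal F$. Coordinates that vanish on the same facet are proportional on $\mathcal A$, and hence have the same index. So $l$ is critical exactly when $\mathcal F$ has one point whose only zero coordinate is $x_l$ and another whose only zero coordinate is $s_l$.

For a general problem, let $T$ be the set of critical indices of its core. The *critical blocks* are the sets $G_l$ with $l\in T$. We put
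$$\rho_T(w)=\frac{\max\bar w}{\min_{l\in T}\bar w_l},\qquad\text{with }\rho_T=0\text{ if }T=\emptyset.$$

For rational data, all these objects can be computed in polynomial time. Twins and the numbers $\alpha,\beta$ are found by linear algebra. Each intermediate problem arises from $\mathcal A$ by setting some coordinates to zero and deleting their pairs, so it has polynomial encoding length. Finally, $2m$ linear programs determine $T$.

In a problem without twins, choose one defining coordinate for each facet of $\mathcal F$, and call these the *facet coordinates*. A noncritical index has at most one of them. By the affine form of Farkas' lemma [15], every coordinate $f$ can be written on $\mathcal A$ as
$$f=\lambda_0+\sum_g\lambda_g\,g,\qquad\lambda_0,\lambda_g\ge0,\tag{7}$$
where $g$ runs over the facet coordinates. This identifies the problems with $T=\emptyset$.

**Lemma 2.5.** *A problem without twins has no critical index if and only if, after exchanges, it has the form $s=Mx+q$ with $M\ge0$ and $q\ge0$.*

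*Proof.* Suppose that no index is critical. By (7), the facet coordinates determine the point of $\mathcal A$, so there are at least $n$ of them. Thus each index has exactly one, and they are free coordinates on $\mathcal A$. After exchanges they are $x_1,\dots,x_n$, and (7) gives $M\ge0$ and $q\ge0$.

Conversely, for such data the only facets are $x_j=0$. If $s_l=0$ defined one of them with $j\ne l$, then $j$ and $l$ would be twins. □

### 2.4. New IPA for problems without critical blocks.

Let $M\ge0$ and $q\ge0$, and suppose that no row of $(M,q)$ is zero. Then every $x>0$ is strictly feasible. Put
$$P=S^{-1}MX,\qquad K=(I+P)^{-1}.$$
We have $P\ge0$ and $Pe\le e$. The response to $p$ is $a=Kp$, $b=Pa$. Our step toward a target $w$ is
$$p=\log\frac{w}{xs},\qquad x^+=x\exp(Kp),\qquad s^+=Mx^++q.\tag{8}$$
The direction comes from Darvay's algebraic equivalent transformation [6] with $\varphi(t)=\log t$. The update is multiplicative, as in Newton methods for matrix scaling [1, 5].

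**Algorithm 1.** The IPA for a $P_*(\kappa)$-WLCP without critical blocks

> **Input:** $\omega>0$, $(x^0,s^0)\in\mathcal F^0$, $\varepsilon\in(0,1/2]$.
>
> Compute the core and write it in the nonnegative form of Lemma 2.5.
>
> Let $(x,s)$ be the image of $(x^0,s^0)$ in the core.
>
> Set $w^0:=xs$, $N:=\lceil16\|\log(x^0s^0/\omega)\|_1\rceil$ and $k:=0$.
>
> **while** $\|\log(xs/\bar\omega)\|_\infty>\varepsilon$ **do**
>
> $\quad k:=k+1$, $\ t:=\max\{0,1-k/N\}$, $\ w:=(w^0)^t\,\bar\omega^{1-t}$;
>
> $\quad(x,s):=(x^+,s^+)$ by (8);
>
> **end**
>
> **Output:** the point given by (6) with $w=\omega$.

## 3. Analysis of the critical blocks and of the IPA.

### 3.1. Two geometric lemmas.

The first lemma is a maximum principle. A response larger than one must attain its maximum at a critical index.

**Lemma 3.1.** *In a problem without twins, let $(a,b)$ be the response to $e_j$ at $z\in\mathcal F^0$. If $\mu=\|(a,b)\|_\infty>1$, then $|a_l|=\mu$ for some critical index $l\ne j$.*

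*Proof.* Let $J=\{i:\max\{|a_i|,|b_i|\}=\mu\}$. By Lemma 2.2(i), $j\notin J$ and $|a_i|=|b_i|=\mu$ for $i\in J$.

Let $f$ be any of the $2|J|$ coordinates with index in $J$. By (7),
$$\frac{\Delta f}{f}=\sum_g\frac{\lambda_gg}{f}\,\frac{\Delta g}{g}.$$
The coefficients are nonnegative with sum at most one. The left side has modulus $\mu$, and $|\Delta g/g|\le\mu$ for all $g$. So every $g$ with $\lambda_g>0$ has its index in $J$.

Suppose that $J$ contains no critical index. Then at most $|J|$ facet coordinates have their index in $J$, and they determine all coordinates with index in $J$. The projection $\mathcal L_J$ of $\mathcal L$ onto these $2|J|$ coordinates therefore has dimension at most $|J|$.

On the other hand, consider the map
$$\mathcal L_J\to\mathbb R^J,\qquad(\Delta x_i,\Delta s_i)_{i\in J}\mapsto(\Delta x_i/x_i+\Delta s_i/s_i)_{i\in J}.$$
It is onto, because (4) is solvable for every $p$. Since $j\notin J$, the given response yields a nonzero vector in its kernel. Hence $\dim\mathcal L_J\ge|J|+1$, a contradiction. □

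The second lemma shows that the two facets of a critical index meet, and that the sensitivity is large near their intersection.

**Lemma 3.2.** *Let $l$ be a critical index of a problem without twins. There are $c>0$ and points $z(\tau)\in\mathcal F^0$, defined for small $\tau>0$, such that $x_l(\tau)=s_l(\tau)=\tau$, all other coordinates have positive limits as $\tau\to0$, and $\sigma(z(\tau))\ge c/\tau$.*

*Proof.* Let $z',z''\in\mathcal F$ have $x_l$ and $s_l$, respectively, as their only zero coordinate. Fix $z^0\in\mathcal F^0$. For small $\eta>0$, consider the points $(1-\eta)z'+\eta z^0$ and $(1-\eta)z''+\eta z^0$, and join their product vectors by a segment. On this segment the $l$th component is $O(\eta)$. The others stay in a compact subset of $(0,\infty)$ that does not depend on $\eta$.

By Lemma 2.1, the segment is the image of a continuous curve joining the two points. We have $x_l<s_l$ at one end and $x_l>s_l$ at the other, so $x_l=s_l$ at some point of the curve. These points remain bounded as $\eta\to0$, again by Lemma 2.1. A limit point $z^*\in\mathcal F$ has $x_l^*=s_l^*=0$ and all other coordinates positive.

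Positive multiples $h^1$ of $z''-z^*$ and $h^2$ of $z'-z^*$ belong to $\mathcal L$ and have $(\Delta x_l,\Delta s_l)=(1,0)$ and $(0,1)$. Put $z(\tau)=z^*+\tau(h^1+h^2)$. At this point the direction $h^1-h^2$ has $a_l=1/\tau$ and $b_l=-1/\tau$, while its other relative changes are bounded. Thus $p=a+b$ is bounded as $\tau\to0$, and $\sigma(z(\tau))\ge c/\tau$. □

### 3.2. The weights that enter the handicap.

We can now answer the question of the introduction.

**Theorem 3.3.** *Every strictly feasible $P_*(\kappa)$-WLCP has the following properties.*

(i) *For all $z\in\mathcal F^0$,*
$$\sigma(z)\le\max\Big\{1,\tfrac12\sqrt{(1+4\kappa)\rho_T(xs)}\Big\}.$$

(ii) *For every critical block $G$ there are $c>0$ and points $z(\tau)\in\mathcal F^0$, defined for small $\tau>0$, with $\sigma(z(\tau))\ge c/\tau$. Their products $x_is_i$ are constant multiples of $\tau^2$ for $i\in G$, and have positive limits as $\tau\to0$ for $i\notin G$.*

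*Proof.* (i) By (5), it suffices to bound $\sigma(\bar z)$. Suppose that it exceeds one and is attained at $p=e_j$. Lemmas 3.1 and 2.2(i) give $l\in T$ with
$$\bar x_l\bar s_l\,\sigma(\bar z)^2\le\tfrac14(1+4\kappa)\bar x_j\bar s_j.$$

(ii) Apply Lemma 3.2 to the core. Lift its points by (6), using $w_i=\bar x_k\bar s_k/\sum_{j\in G_k}c_j$ for $i\in G_k$. Then $\bar w=\bar x\bar s$, so $xs=w$. The lower bound follows from (5). □

The critical blocks do not depend on the order of the mergers. Indeed, part (ii) for one core and part (i) for another show that every critical block of the first contains one of the second. The converse also holds, and the blocks of each core are disjoint.

The next corollary replaces $1+4\kappa'$ in the estimates of [4].

**Corollary 3.4.** *For a target $w>0$, let $\gamma=64n\max\{1,4(1+4\kappa)\rho_T(w)\}$. If $\delta\le3/4$, then $\|d_xd_s\|_\infty\le\gamma\delta^2$. If $\delta<1/\sqrt\gamma$, the full-Newton step is strictly feasible.*

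*Proof.* From $\delta\le3/4$ we get $e/2\le v\le2e$. Hence $\rho_T(xs)\le16\rho_T(w)$, and $p=(v^{-1}-v)/v$ has $\|p\|_1\le4\sqrt n\,\delta$. Theorem 3.3(i) gives $\|(a,b)\|_\infty\le\frac12\sqrt\gamma\,\delta$. Both claims follow, since $d_xd_s=v^2ab$ and $1/\sqrt\gamma\le1/8$. □

These estimates leave only two possible behaviors.

**Theorem 3.5.** *For a fixed strictly feasible $P_*(\kappa)$-WLCP, exactly one of the following holds.*

(a) *There is no critical block. Equivalently, the core has nonnegative data after exchanges. Then, for all $\rho\ge1$,*
$$\Sigma(\rho)\le1,\qquad\Gamma(\rho)\le64n,\qquad R(\rho)\ge\frac1{8\sqrt n}.$$
*The solutions $z,z'$ for any weights $\omega,\omega'>0$ satisfy $\|\log(z/z')\|_\infty\le\|\log(\omega/\omega')\|_1$.*

(b) *There is a critical block. Then, as $\rho\to\infty$,*
$$\Sigma(\rho)=\Theta(\sqrt\rho),\qquad\Gamma(\rho)=\Theta(\rho),\qquad R(\rho)=\Theta(1/\sqrt\rho).$$
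*Moreover, for all large $\rho$ there are $z^0\in\mathcal F^0$ and $0<\omega\le x^0s^0$ with $\max x^0s^0/\min\omega\le\rho$ such that the full-Newton step from $z^0$ toward $\omega(1-\theta)$ is not strictly feasible for any $\theta\in[C/\sqrt\rho,1]$. The constant $C$ and the implied constants depend on the problem.*

*For rational data, the alternative can be decided in polynomial time.*

*Proof.* In (a), the equivalence is Lemma 2.5, and the bounds follow from Theorem 3.3(i) and Corollary 3.4. The last inequality follows by integrating $\sigma\le1$ along the segment from $\log\omega$ to $\log\omega'$. The decision procedure was described in Section 2.3.

In (b), Lemma 2.2 bounds $\Sigma$ and $\Gamma$ from above and $R$ from below. For the opposite bounds, note that the points of Theorem 3.3(ii) have products in $W(C_1/\tau^2)$ for some constant $C_1$. Take $\tau=\sqrt{2C_1/\rho}$, $z^0=z(\tau)$ and $w^0=x^0s^0$. For large $\rho$,
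$$w^0\in W(\rho/2),\qquad\sigma:=\sigma(z^0)\ge c_1\sqrt\rho>2,$$
with a constant $c_1>0$. This proves the lower bound on $\Sigma$.

By Lemma 2.2(i), there are $i\ne j$ such that the response to $e_j$ has $a_i=-b_i=\pm\sigma$. Let $\omega=w^0-\frac12w_j^0e_j$. Then $\max w^0/\min\omega\le\rho$, and the target $\omega(1-\theta)\in W(\rho)$ gives
$$p=-\frac\theta2e_j,\qquad v_i=1,\qquad\delta=\frac{\theta}{4\sqrt{1-\theta/2}}\le\frac\theta2.$$
The step multiplies one of $x_i,s_i$ by $1-\theta\sigma/2$. So it is not strictly feasible when $\theta\ge2/\sigma$. At $\theta=2/\sigma$ we have $\delta\le1/\sigma$ and $|(d_xd_s)_i|=1$. Hence $R(\rho)\le1/\sigma$ and $\Gamma(\rho)\ge\sigma^2$. □

In case (b), consider a full-Newton step method on the path (3) that updates $t$ to $(1-\theta)t$, with $\theta$ chosen from $M$, $q$ and $\rho$ alone. To remain strictly feasible for all admissible starting points and weights, it must have $\theta=O(1/\sqrt\rho)$. It then needs $\Omega(\sqrt\rho)$ iterations to halve $t$.

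### 3.3. The Newton step of the IPA.

In this subsection $M\ge0$, $q\ge0$, and no row of $(M,q)$ is zero. We do not assume (2). At a point $x>0$ where $I+P$ is nonsingular, define the norm
$$\|p\|_x=\big\|\,|K|\,|p|\,\big\|_\infty.$$
It is the maximum of $\|Kp'\|_\infty$ over all $p'$ with $|p'|=|p|$. Since $Pe\le e$,
$$\tfrac12\|p\|_\infty\le\|Kp\|_\infty\le\|p\|_x.\tag{9}$$

Row $i$ of $P$, completed by $P_{i0}=q_i/s_i$, is a probability distribution on $\{0,1,\dots,n\}$. Extend each $a\in\mathbb R^n$ by $a_0=0$, and let $\mathrm E_i$ denote expectation under this distribution. The vector of variances of $a$ is
$$V(a)=P(a^2)-(Pa)^2\ge0.$$
The next estimate resembles the total-variance bounds for Markov decision processes [3].

**Lemma 3.6.** *For every $p\in\mathbb R^n$, $\|V(Kp)\|_x\le3\|p\|_x^2$.*

*Proof.* Let $a=Kp$, and let $\nu$ be row $l$ of $|K|$. The identity $K=I-KP$ shows that
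$$\xi:=e_l^{\mathrm T}+\nu P-\nu\ge0.$$
Also $\xi e\le1$, because $Pe\le e$. From $Pa=p-a$ we get $V(a)\le(P-I)(a^2)+2|p||a|$. Therefore
$$\nu V(a)\le\xi(a^2)+2\|a\|_\infty\,\nu|p|\le\|a\|_\infty^2+2\|a\|_\infty\|p\|_x.$$
Use (9) and maximize over $l$. □

This yields quadratic convergence with absolute constants.

**Lemma 3.7.** *In (8), let $\eta=\|p\|_x\le1/8$ and $p^+=\log(w/(x^+s^+))$. Then $I+P^+$ is nonsingular and $\|p^+\|_{x^+}\le4\eta^2$.*

*Proof.* Let $a=Kp$, so that $\|a\|_\infty\le\eta$. Since $s_i^+/s_i=\mathrm E_i\exp a$ and $p_i=a_i+\mathrm E_ia$,
$$-p_i^+=\log\mathrm E_i\exp(a-\mathrm E_ia).$$
By Jensen's inequality and Taylor's formula, this number lies between $0$ and $\frac12\exp(2\eta)V_i(a)$. Lemma 3.6 gives
$$\|p^+\|_x\le\tfrac32\exp(2\eta)\eta^2.\tag{10}$$

It remains to compare the norms at $x$ and $x^+$. We have $P^+_{ik}=P_{ik}\exp(a_k)/\mathrm E_i\exp a$. Hence, for every $f\in\mathbb R^n$,
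$$\big|((P^+-P)f)_i\big|=\frac{|\operatorname{Cov}_i(\exp a,f)|}{\mathrm E_i\exp a}\le\exp(2\eta)\sqrt{V_i(a)V_i(f)}.$$
Here we used that, on $[-\eta,\eta]$, the exponential is at least $\exp(-\eta)$ and has Lipschitz constant $\exp(\eta)$.

Put $B=(P^+-P)K$ and take $f=Ku$. The Cauchy–Schwarz inequality in each row of $|K|$, followed by Lemma 3.6, gives
$$\|Bu\|_x\le\exp(2\eta)\sqrt{\|V(a)\|_x\|V(Ku)\|_x}\le3\eta\exp(2\eta)\|u\|_x\le\tfrac12\|u\|_x.$$
Since $I+P^+=(I+B)(I+P)$, the inverse $K^+=K(I+B)^{-1}$ exists. By (9),
$$\|K^+u\|_\infty\le\|(I+B)^{-1}u\|_x\le2\|u\|_x.$$
Maximizing over the signs of the components of $u$ gives $\|u\|_{x^+}\le2\|u\|_x$. With (10), we obtain $\|p^+\|_{x^+}\le3\exp(1/4)\eta^2\le4\eta^2$. □

Suppose that the residual has norm at most $1/16$ and that the target is kept fixed. After $k$ further steps its norm is at most $\frac14\cdot4^{-2^k}$. By (9),
$$k_\varepsilon=\lceil\log_2\log_2(1/\varepsilon)\rceil$$
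steps then suffice to reach $\|p\|_\infty\le\varepsilon$, for $0<\varepsilon\le1/2$.

### 3.4. Iteration bounds.

We first treat the problems in case (a) of Theorem 3.5.

**Theorem 3.8.** *Consider a $P_*(\kappa)$-WLCP without critical blocks. For any $\omega>0$, $(x^0,s^0)\in\mathcal F^0$ and $0<\varepsilon\le1/2$, Algorithm 1 finds $(x,s)\in\mathcal F^0$ with $\|\log(xs/\omega)\|_\infty\le\varepsilon$ in at most*
$$\Big\lceil16\Big\|\log\frac{x^0s^0}{\omega}\Big\|_1\Big\rceil+\Big\lceil\log_2\log_2\frac1\varepsilon\Big\rceil$$
*iterations.*

*Proof.* In the core, $I+P$ is always nonsingular, and $|K_{ij}|\le1$ by Lemma 3.1. Hence $\|u\|_x\le\|u\|_1$ at every point.

A quotient of two sums of positive terms lies between the smallest and largest termwise quotients. So $\|\log(w^0/\bar\omega)\|_1\le\|\log(x^0s^0/\omega)\|_1$. Each update therefore changes $\log w$ by at most $1/16$ in the norm $\|\cdot\|_x$.

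The residual is initially zero. If its norm is at most $1/16$ before an update, it is at most $1/8$ after the update. By Lemma 3.7 it is at most $1/16$ again after the step. After $N$ iterations the target is $\bar\omega$, and $k_\varepsilon$ further iterations give the required accuracy. The lifting (6) preserves this accuracy. □

If $x^0s^0\ge\omega$, the first term is at most $\lceil16n\log\rho\rceil$, with $\rho$ as in (1). The output also satisfies $\|xs-\omega\|\le2\varepsilon\|\omega\|$.

Without (2), the entries of $K$ can be large. They do no harm if we change one weight at a time.

**Theorem 3.9.** *Let $M\ge0$ be arbitrary, let $q,\omega,x^0>0$, and let $0<\varepsilon\le1/2$. Put $w^0=x^0(Mx^0+q)$. Let $\hat w$ and $\check w$ be the componentwise maximum and minimum of $w^0$ and $\omega$, and define*
$$L_j=\log\Big(8\,\frac{\hat w_j}{\check w_j}\,\frac{(M(\hat w/q)+q)_j}{q_j}\Big).$$
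*Then a strictly feasible point with $\|\log(xs/\omega)\|_\infty\le\varepsilon$ can be found with at most $n+36\sum_jL_j+k_\varepsilon$ steps of the form (8).*

*Proof.* Since $q>0$, all row sums of $P$ are less than one, so $K$ always exists. For $a=Ke_j$ we have $|(Pa)_i|<\|a\|_\infty$ for every $i$. As $a+Pa=e_j$, the maximum of $|a_i|$ is attained at $j$, and $a_j>0$. Thus $\|e_j\|_x=K_{jj}$.

Start with $w=w^0$ and run phases $j=1,\dots,n$. In each iteration of phase $j$, move $\log w_j$ toward $\log\omega_j$ by $1/(18K_{jj})$, or by the remaining distance if that is smaller. Then take the step (8). The phase ends when $w_j=\omega_j$.

The residual has norm at most $1/36$ after every step. Indeed, an update raises it to at most $1/12$, and Lemma 3.7 brings it back to $4/144$.

In every iteration of phase $j$ except possibly the last, the change of target contributes $\pm1/18$ to $(Kp)_j$, with the same sign throughout the phase. The old residual contributes at most $1/36$ in modulus. So $\log x_j$ moves by at least $1/36$ in a fixed direction.

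By (9), all iterates satisfy $\check w/2\le xs\le2\hat w$. Since $s\ge q$, we get $x\le2\hat w/q$, and hence $s\le2(M(\hat w/q)+q)$. Therefore
$$\frac{\check w_j}{4(M(\hat w/q)+q)_j}\le x_j\le\frac{2\hat w_j}{q_j}.$$
Thus $\log x_j$ stays in an interval of length $L_j$, and phase $j$ has at most $1+36L_j$ iterations. After the last phase, $k_\varepsilon$ steps suffice. □

For rational $M,q,\omega$ of total encoding length $L$ and $x^0=e$, this bound is $O(nL+\log\log(1/\varepsilon))$. In both theorems, an iteration consists of one matrix factorization, $O(n^2)$ further arithmetic operations and $O(n)$ evaluations of $\exp$ and $\log$, in exact arithmetic.

## 4. Examples.

The last paragraph of the proof of Lemma 3.2 gives a simple test, which does not require the absence of twins. Suppose that some feasible point has $x_l$ and $s_l$ as its only zero coordinates, and that row $l$ of $M$ has a nonzero off-diagonal entry. Then directions $h^1,h^2$ as in that proof exist, so $\sigma$ is unbounded and case (b) holds. The first three examples are the test problems of [4]. Each has $q=e-Me$.

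**Problem 1.** For the $7\times7$ matrix in Problem 1 of [4], the point
$$x=(10/3,11/3,0,1,1,1,1)^{\mathrm T},\qquad s=e-e_3$$
is feasible. The test applies with $l=3$, so case (b) holds.

**Problem 2.** Let $n\ge2$, and let $M$ be upper triangular with ones on the diagonal and twos above it. Then $\kappa=0$. The point $x^0=s^0=(\tau,1,\dots,1)^{\mathrm T}$ is feasible, and the response to $e_2$ there has $a_1=-1/(2\tau)$. Together with Lemma 2.2(i), this gives
$$\Sigma(\rho)=\tfrac12\sqrt\rho\qquad(\rho\ge4).$$
For instance, take $\tau=0.05$ and $\omega=(\tau^2,1/2,1,\dots,1)^{\mathrm T}$, so that $\rho=400$. The full-Newton step toward $\omega(1-\theta)$ with $\theta=0.2$ already gives $s_1=0$.

**Problem 3.** Let $n\ge2$, $M_{ii}=4i-3$, and $M_{ij}=4\min\{i,j\}-2$ for $i\ne j$. Put $t=(2n-2)/(2n-3)$ and $x=e-e_n+te_{n-1}$. Then
$$s_n=0,\qquad s_{n-1}=3-t>0,\qquad s_i=1+(4i-2)(t-1)>0\quad(i<n-1).$$
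So case (b) holds.

**Problem 4.** Let $s_1=x_2$ and $s_2=1-x_1$. The two indices are twins. The core has size one, so case (a) holds by (5) and Lemma 2.2(i). The feasible region has three facets, so exchanges alone cannot make the data nonnegative. Merging is therefore needed in the classification.

**Problem 5.** Let $q\ge0$, $\alpha>0$ and
$$M=\begin{pmatrix}1&\alpha&0\\0&1&\alpha\\\alpha&0&1\end{pmatrix}.$$
All principal minors are positive, so $M$ is a $P_*(\kappa)$-matrix for some $\kappa$ [11]. There are no twins, and case (a) holds by Lemma 2.5.

Now scale the rows by $d_1,d_2,d_3>0$. By cyclic symmetry we may assume $d_1\ge d_2$. The direction $\Delta x=(-\alpha/2,1,0)^{\mathrm T}$ has products $(-d_1\alpha^2/4,d_2,0)$. Hence every row scaling has $1+4\kappa\ge\alpha^2/4$. Bounds in terms of the optimized handicap, or its square root, thus grow at least linearly in $\alpha$. Theorem 3.8 with $x^0=q=\omega=e$ gives $O(\log(2+\alpha)+\log\log(1/\varepsilon))$ iterations.

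## 5. Conclusions.

For a strictly feasible $P_*(\kappa)$-WLCP with positive weights, the loss expressed by $\kappa'$ has a polyhedral source. It occurs exactly when, after twins are merged, the two members of some complementary pair define different facets of the feasible region. In that case the dependence on the weight ratio in the full-Newton step estimates of [4] is of the best possible order. Otherwise the weight ratio and the handicap both disappear from these estimates, and the problem can be solved in $O(\|\log(x^0s^0/\omega)\|_1+\log\log(1/\varepsilon))$ iterations.

We leave two questions open. One is whether a similar classification holds when some weights are fixed at zero. The other is how the iteration complexity depends on the number of critical blocks.
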